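\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\newcommand{\rf}{\mathbf f}
\newcommand{\rg}{\mathbf g}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\setlist[enumerate]{label={\normalfont(\roman*)}}

\title{Kriging to a Foregone Conclusion:\\ Random Function Evaluation at Cherry-Picked Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kriging formulas remain valid at random locations if each location is conditionally independent of the random function given the past. We ask what survives when the locations may depend on the function, while the prior is correct and every reported value is true.

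Consider a continuous Gaussian random function in dimension $d\ge2$ with strictly positive definite covariance. Suppose that it is continuously differentiable in mean square, or that its covariance is a scale mixture of squared exponentials on $\R^d$. We prove that any given design can almost surely be enlarged so that the prediction at a given unobserved point is any desired number, and that almost surely some dense design makes kriging diverge. In the differentiable case, one binary choice for each of $n$ evaluations produces a bias of order $\sqrt n$, the largest order possible. For Mat\'ern smoothness $\nu>1$, exactly $\lceil\nu\rceil+1$ evaluations in a ball are needed to reach every prediction at a point outside it.

On a bounded interval the opposite holds for squared exponential and half-integer Mat\'ern covariances. There the kriging error bars are valid for all designs simultaneously, up to a random constant and a logarithmic factor.
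\end{abstract}

\section{Introduction}

A Gaussian prior turns finitely many evaluations of an unknown function into a prediction with error bars. \emph{Geostatistics} calls this kriging \cite{stein99}, and \emph{Bayesian optimization} rests on the same formulas \cite{garnett}. They are derived for deterministic locations, but used at locations that somebody chose. Benning \cite{benning} proved that this is legitimate for a continuous Gaussian random function $\rf$ whenever each location is conditionally independent of $\rf$ given the earlier observations (see also \cite{bbg,rubin}). The predictions then form an $L^2$-bounded martingale. Such an experimenter cannot sample to a ``foregone conclusion'' \cite{kss}.

The hypothesis fails when a borehole is moved after a first look, or when a disappointing run is dropped. Such \emph{preferential sampling} is known to cause bias \cite{dms}. One may still hope that the damage is limited. A continuous function offers only a bounded range of true values on a compact set, and every further evaluation leaves less room for error.

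In this paper we show that this hope is justified for the usual priors on an interval, and false for large classes of priors in every higher dimension. Three true values of a planar Mat\'ern-$3/2$ function already suffice to produce any prediction. For differentiable priors the selection can moreover be made statistically almost invisible while it reverses an inferred slope.

These are statements about the order of quantifiers. \textbf{For each} dense design, kriging is almost surely consistent. Vazquez and Bect \cite{vb} discuss this fact when correcting a claim of \cite{ys} about all continuous paths, and \cite{wtw} gives uniform error bounds for a fixed design. We ask what holds almost surely \textbf{for all} designs. Pathwise bounds for functions outside the reproducing kernel Hilbert space typically depend on the mesh ratio \cite{nww,hnw}. Our results show that some such restriction is needed even for typical sample paths.

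\begin{remark}[Origin of the ideas]
The closest precursor is Stein's observation \cite{stein11} that nearby values on a line can fail to screen off distant ones, because they miss the normal derivative. The instability of interpolation on flat triangles is also classical \cite{ba}. We use the missing derivative as a channel through which selected fluctuations enter the prediction. The resulting bias attains the order of the general bound for data-dependent selection \cite{rz}. The invisibility computation is the one behind the square root law of covert communication \cite{bgt}. The one-dimensional result is a relative of the mesh-independent bounds for polynomial splines \cite{deboor76,shadrin,volkov}. Its proof uses a Favard-type extension \cite{deboor75} and hole filling \cite{widman}.
\end{remark}

\paragraph*{Outline}
Section \ref{sec:theory} states the results, beginning with a simplified case and ending with the interval. Section \ref{sec:app} gives applications and Section \ref{sec:proofs} the proofs. Appendix \ref{app:gauss} lists the standard facts we use. Appendix \ref{app:sob} proves a regularity estimate that is uniform over designs.

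\section{Kriging at cherry-picked locations}\label{sec:theory}

Throughout, $\rf$ is a centered Gaussian random function with continuous paths on an open connected set $\X\subseteq\R^d$. Its covariance $k$ is strictly positive definite. A \emph{design} is a finite set $A\subseteq\X$. With $K_A=(k(a,b))_{a,b\in A}$, the kriging mean and variance are
\[
\mu_A(x)=k(x,A)K_A^{-1}\rf(A),\qquad s_A(x)^2=k(x,x)-k(x,A)K_A^{-1}k(A,x).
\]
Fix a target $x_*\in\X$. The \emph{bias} of a random design $X$ is
\[
\E[\mu_X(x_*)-\rf(x_*)]=\E[\mu_X(x_*)].
\]
It vanishes for conditionally independent designs \cite{benning}. If $X$ takes at most $2^n$ values, then by \ref{G1} in Appendix \ref{app:gauss}
\begin{equation}\label{eq:generic}
\E[\mu_X(x_*)]\le\sqrt{2n\log(2)\,k(x_*,x_*)}.
\end{equation}

\begin{definition}[Classes of priors]
We call $\rf$ \emph{differentiable} if $x\mapsto\rf(x)\in L^2(\Pr)$ is continuously differentiable. We call $\rf$ \emph{radial} if $\X=\R^d$ and
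\[
k(x,y)=\phi(|x-y|^2),\qquad\phi(v)=\int\exp(-\lambda v)\,\rho(d\lambda),
\]
for a probability measure $\rho$ on $(0,\infty)$.
\end{definition}

Up to scaling and additive constants, the radial covariances are the continuous stationary isotropic covariances that are valid in all dimensions \cite{schoenberg}. Examples are the \emph{squared exponential} $\exp(-|x-y|^2/2)$ and the \emph{Mat\'ern} covariance of smoothness $\nu>0$, whose spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Other length scales follow by rescaling. Constants $c,C>0$ may depend on the prior and the fixed geometry, but not on the number or position of the selected points.

\subsection{Simplified case: Left or right of a transect}

Suppose the sites form a regular grid on a hyperplane, and the only freedom is to measure slightly to one side or the other.

\begin{prop}[Jittered transect]\label{prop:transect}
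Let $d\ge2$ and let $\rf$ be Mat\'ern with $d+2\nu>3$. Let $\Pi\not\ni x_*$ be a hyperplane with unit normal $e$, and let $y_1,\dots,y_n$ be the regular grid of spacing $\ell$ in a fixed cube $Q\subseteq\Pi$. There are $c,\eta>0$ such that for all small $\ell$ and
\[
t=\eta\,\ell^\nu/\sqrt n=o(\ell)
\]
there are random signs $S_i$ for which $\{y_i+S_ite:i\le n\}$ has bias at least $c\sqrt n$.
\end{prop}

Displacements much smaller than the grid spacing thus attain the order of \eqref{eq:generic}.

\subsection{General case: Arbitrary designs}

\begin{theorem}[Foregone conclusion]\label{thm:main}
Let $d\ge2$ and let $\rf$ be differentiable or radial. Fix a design $A_0\not\ni x_*$. Then almost surely, \textbf{for all} $y\in\R$ there is a design $A\supseteq A_0$ with $x_*\notin A$ and
\[
\mu_A(x_*)=y.
\]
\end{theorem}

Since $s_A\le s_{A_0}$, the reported uncertainty can be made arbitrarily small at the same time. The next theorem quantifies the differentiable case. It needs no stationarity and no assumption on the spectrum.

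\begin{theorem}[One bit per evaluation]\label{thm:bit}
Let $d\ge2$ and let $\rf$ be differentiable. Let $A_0$ be a design, $U$ a neighborhood of a point $a\in A_0$, and $e\in\R^d$ a vector for which the residual slope
\[
Z=\partial_e\rf(a)-\E[\partial_e\rf(a)\mid\rf(A_0)]
\]
has variance one. For every $n\ge1$, each of the following holds for a suitable family of designs $(A_\sigma)_{\sigma\in\{\pm1\}^n}$ that add $n$ points of $U$ to $A_0$.
\begin{enumerate}
\item\label{it:bias} \textbf{The bias has maximal order.} Given $\eta>0$, the family and a random index $S$ can be chosen such that
\[
\E[\mu_{A_S}(x_*)]\ge\alpha\sqrt{\frac n{2\pi}}-\eta,\qquad\alpha=\E[Z\rf(x_*)].
\]
\item\label{it:forge} \textbf{The slope can be reversed almost invisibly.} Every $A_\sigma$ gives $Z$ the posterior variance $1/(1+n^{1/4})$. If $S$ is uniform and independent of $\rf$, then there is a random index $S'$ such that the laws of
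\[
\bigl(S,\rf(A_S),Z\bigr)\quad\text{and}\quad\bigl(S',\rf(A_{S'}),-Z\bigr)
\]
have total variation distance at most $4n^{-1/4}$.
\end{enumerate}
Moreover, every design $A'\not\ni x_*$ admits $a\ne x_*$ and $e$ such that $\alpha>0$ for $A_0=A'\cup\{a\}$.
\end{theorem}

The index $S$ in \ref{it:forge} describes an honest randomized experiment. An auditor who knows its protocol and the prior, and who sees all locations and values, can hardly tell it from $S'$. Yet under $S'$ the reported posterior concentrates near $-Z$.

For the standard priors we can also bound the bias from above. Let $U$ be an open ball with $x_*\notin\overline U$. The largest bias of a random design with at most $n$ points in $U$ is
\[
B_n=\E\Bigl[\,\sup_{A\subseteq U,\ |A|\le n}\mu_A(x_*)\Bigr].
\]

\begin{theorem}[Standard priors]\label{thm:rates}
Let $d\ge2$. The rates below hold for all large $n$.
\begin{enumerate}
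\item\label{it:smooth} Let $\rf$ be Mat\'ern with $\nu>1$. Then $B_{\lceil\nu\rceil}<\infty$. But almost surely every real number equals $\mu_A(x_*)$ for some $A\subseteq U$ with $\lceil\nu\rceil+1$ points.
\item\label{it:one} If $\rf$ is Mat\'ern with $\nu=1$, then $B_n\ge cn$.
\item\label{it:rough} If $\rf$ is Mat\'ern with $\nu<1$, then
\[
C\sqrt{n\log n}\ \ge\ B_n\ \ge\ c\begin{cases}
\sqrt{n\log n}&\text{if }d+2\nu>3,\\
\sqrt{n/\log n}&\text{if }d=2,\ \nu=\frac12,\\
n^\nu&\text{if }d=2,\ \nu<\frac12.
\end{cases}
\]
\item\label{it:se} If $\rf$ is squared exponential, then $c\sqrt n\le B_n\le C\sqrt{n\log n}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Noisy evaluations]
Independent Gaussian measurement noise does not bound the bias. The random designs we construct take finitely many values. If every selected site is measured $R$ times with fresh noise, the noisy kriging mean converges in $L^1$ to $\mu_X(x_*)$ as $R\to\infty$.
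\end{remark}

\subsection{Counterexample: The interval}

The assumption $d\ge2$ cannot be dropped.

\begin{theorem}[Error bars for all designs]\label{thm:line}
Let $d=1$, let $I$ be a compact interval, and let $\rf$ be squared exponential or Mat\'ern with $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. There is an integrable random variable $\Lambda$ such that almost surely, \textbf{for all} designs $A\subseteq I$ and all $x\in I\setminus A$,
\[
|\rf(x)-\mu_A(x)|\le\Lambda\,s_A(x)\sqrt{\log\bigl(2+1/s_A(x)\bigr)}.
\]
In particular $\sup_nB_n<\infty$, and almost surely kriging converges uniformly on $I$ along every dense sequence in $I$.
\end{theorem}

\begin{remark}[Limitations]
We do not close the gaps between the bounds in Theorem \ref{thm:rates}, and we have no upper bound for $\nu=1$. On the interval we do not treat other values of $\nu$. The designs in Theorems \ref{thm:bit} and \ref{thm:rates}\,\ref{it:smooth} may contain extremely close points. Proposition \ref{prop:transect} shows that, for the priors it covers, such points are not needed for a bias of order $\sqrt n$.
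\end{remark}

\section{Applications}\label{sec:app}

\subsection{Probability of improvement}

Bayesian optimizers judge a candidate by the posterior probability that it improves on a known value \cite[Sec.~7.5]{garnett}. Selection can turn this judgement into its opposite.

\begin{example}[Uphill and downhill exchanged]
Let $d\ge2$, let $\rf$ be stationary and differentiable, and let $\eta>0$. There are points $a\ne x_*$ and a random design $X\ni a$ with two properties. Its locations and values are within total variation $\eta$ of those of a design independent of $\rf$. And the probability $p$ that the kriging formulas assign to $\{\rf(x_*)>\rf(a)\}$ satisfies
\[
\E\bigl|p-\ind_{\rf(x_*)<\rf(a)}\bigr|\le\eta.
\]
\end{example}

\begin{proof}
By stationarity and strict positive definiteness, directional derivatives at $a$ are nonzero and independent of $\rf(a)$. Take $A_0=\{a\}$ and scale $e$ so that $Z=\partial_e\rf(a)$ has variance one. Put $x_*=a+te$. The probability $\eta_t$ that $Z$ and $\rf(x_*)-\rf(a)$ have different signs tends to zero as $t\downarrow0$.

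Apply Theorem \ref{thm:bit}\,\ref{it:forge}. Under $S$, the number $p$ is a true conditional probability, so
\[
\E|p-\ind_{Z>0}|\le\eta_t+\E\bigl|\Pr(Z>0\mid S,\rf(A_S))-\ind_{Z>0}\bigr|.
\]
The last term depends only on the posterior variance of $Z$ and vanishes as $n\to\infty$. Under $S'$ the same bound holds for $\E|p-\ind_{Z<0}|$, with an additional $4n^{-1/4}$. Take $X=A_{S'}$ with $t$ small and $n$ large.
\end{proof}

\subsection{Consistency along dense designs}

\begin{corollary}[Divergence]
Let $d\ge2$ and let $\rf$ be differentiable or radial. Almost surely there is a dense sequence $(x_n)$ of distinct points in $\X$ such that
\[
\sup_n\mu_{\{x_1,\dots,x_n\}}(x)=\infty
\]
for all $x$ in a dense $G_\delta$ subset of $\X$ that contains $x_*$.
\end{corollary}

\begin{proof}
Choose disjoint countable dense sets $T\ni x_*$ and $D$. The kriging mean is continuous in the design points as long as they are distinct. So by Theorem \ref{thm:main}, almost surely every finite $A_0\subseteq D$ can be enlarged within $D$ to make the prediction at any $x\in T$ exceed any integer $R$. Enumerate the pairs $(x,R)$, and alternate between such an enlargement and adding the first unused point of $D$. The set where the supremum is infinite is a $G_\delta$ set containing $T$.
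\end{proof}

\section{Proofs}\label{sec:proofs}

We write $F=\rf(x_*)$. For random variables, $\|\cdot\|$ is the $L^2$ norm, and a \emph{residual} is a variable minus its orthogonal projection onto given variables. For a deterministic design, $\mu_A(x_*)$ is the projection of $F$ onto the span of $\rf(A)$. By continuity, all suprema over designs may be taken over countable families.

\subsection{Simplified case: Left or right of a transect}

Let $\rf$ be radial and $\psi=-\phi'$. Let $x\mapsto\bar x$ be the reflection in a hyperplane $\Pi\not\ni x_*$, whose unit normal $e$ points towards $x_*$. The even and odd parts $\rf^\pm(x)=\frac12(\rf(x)\pm\rf(\bar x))$ are uncorrelated, hence independent. For $y,y'\in\Pi$,
\begin{equation}\label{eq:odd}
\E[\rf^-(y+te)\,\rf^-(y'+t'e)]=\frac12\int_{(t-t')^2}^{(t+t')^2}\psi(|y-y'|^2+v)\,dv.
\end{equation}
For a cube $Q\subseteq\Pi$ define
\[
\Gamma(t)=\frac{1-\phi(4t^2)}{t^2},\qquad
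\Sigma(\ell)=\sum_{\substack{z\in\ell\mathbb Z^{d-1}\\0<|z|\le\operatorname{diam}Q}}\psi(|z|^2).
\]
In the Mat\'ern case, \eqref{eq:psi} gives $\Gamma(t)\asymp\psi(t^2)$ for small $t$ and, with $N\asymp\ell^{1-d}$,
\begin{equation}\label{eq:Sigma}
\Sigma(\ell)\asymp\begin{cases}
N&d+2\nu>3,\\
N\log N&d=2,\ \nu=\frac12,\\
N^{2-2\nu}&d=2,\ \nu<\frac12.
\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:transect}]
Let $Y^\pm=(\rf^\pm(y_i+te))_i$ have covariance matrices $K^\pm$, and let $b^\pm=\E[FY^\pm]$. With $D_\sigma=\operatorname{diag}(\sigma)$, the data for the signs $\sigma$ are $Y^++D_\sigma Y^-$. The prediction is
\begin{equation}\label{eq:mirror}
(b^++D_\sigma b^-)^T(K^++D_\sigma K^-D_\sigma)^{-1}(Y^++D_\sigma Y^-).
\end{equation}
We claim that for small $\ell$, with constants independent of $\eta$,
\begin{equation}\label{eq:four}
b_i^-\asymp t,\quad\|K^-\|_{\rm op}\le C\eta^2\ell^{2\nu},\quad K^+\succeq c\ell^{2\nu}I,\quad((K^+)^{-1})_{ii}\ge c\ell^{-2\nu}.
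\end{equation}
The first bound follows from \eqref{eq:odd}. By \eqref{eq:odd}, the row sums of $K^-$ are at most $\frac12t^2\Gamma(t)+2t^2\Sigma(\ell)$. Here $t^2\Gamma(t)=o(\ell^{2\nu})$ and $\Sigma(\ell)\le Cn$, which gives the second.

For the third, let $w\in\R^n$ and $h=\sum_iw_i\varphi((\cdot-y_i)/\ell)$ with the bump $\varphi$ of \eqref{eq:bump}. Since $t=o(\ell)$ we have $h(y_i\pm te)=w_i$. Hence
\[
|w|^2\le\|w^TY^+\|\,\|h\|_H\le C\ell^{-\nu}|w|\,\|w^TY^+\|.
\]
For the fourth, $1/((K^+)^{-1})_{ii}$ is the conditional variance of $Y_i^+$ given the other coordinates. It is at most the variance of a one-sided difference of fixed order greater than $\nu$ along a grid line, which is $O(\ell^{2\nu})$.

Now take $S=\sign((K^+)^{-1}Y^+)$ coordinatewise. The terms of \eqref{eq:mirror} containing $Y^-$ have mean zero by independence. The remaining term containing $b^+$ is an odd function of $Y^+$, so it has mean zero too. This leaves
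\[
(D_Sb^-)^T(K^++D_SK^-D_S)^{-1}Y^+.
\]
If we drop $D_SK^-D_S$, its mean is
\[
\sqrt{2/\pi}\sum_ib_i^-\sqrt{((K^+)^{-1})_{ii}}\ge cnt\ell^{-\nu}=c\eta\sqrt n.
\]
For each fixed $\sigma$, the error made by dropping it is a centered Gaussian variable. By \eqref{eq:four}, its standard deviation is at most
\[
|(K^+)^{-1/2}D_\sigma b^-|\;\|(K^+)^{-1}\|_{\rm op}\|K^-\|_{\rm op}\le C\eta^3.
\]
By \ref{G1}, the largest of the $2^n$ errors has mean at most $C\eta^3\sqrt n$. Choose $\eta$ small.
\end{proof}

\subsection{General case: Arbitrary designs}

\subsubsection{Differentiable random functions}

The following lemma is the key tool. In words:
\begin{quote}
One can look at the next innovation first, and then decide with which sign the slope $Z$ is mixed into it.
\end{quote}

\begin{lemma}[Binary tree of designs]\label{lem:tree}
In the setting of Theorem \ref{thm:bit}, let $\epsilon,\delta>0$. There are designs $A_\sigma$ that add $n$ points of $U$ to $A_0$, and variables $\xi^\sigma_j,\zeta^\sigma_j$ in the closed span of $\rf$, such that for every $\sigma\in\{\pm1\}^n$:
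\begin{enumerate}
\item $Z,\xi_1^\sigma,\dots,\xi_n^\sigma$ are independent standard normal and independent of $\rf(A_0)$;
\item $\rf(A_\sigma)$ has the same span as $\rf(A_0)$ together with $Y^\sigma=\xi^\sigma+\epsilon\sigma Z$;
\item $\zeta_j^\sigma$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{j-1}$, and $\|\zeta_j^\sigma-\xi_j^\sigma\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rf_0=\rf-\mu_{A_0}$, $u(x)=\E[Z\rf_0(x)]$ and $\rg=\rf_0-Zu$. Then $\rg$ is independent of $(Z,\rf(A_0))$, and
\[
u(a)=0,\qquad\partial_eu(a)=1,\qquad\rg(a)=\partial_e\rg(a)=0.
\]
The values of $\rf_0$ outside $A_0$ are linearly independent, so $Z$ has at most one representation as a finite combination of them. Shrink $U$ to exclude the points of this representation, if it exists, and the set $A_0\setminus\{a\}$. Then the values of $\rg$ on $U\setminus\{a\}$ are linearly independent.

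Suppose that $x_1,\dots,x_{j-1}$ have been chosen for the signs $\sigma_1,\dots,\sigma_{j-1}$. Let $\sum_{i<j}w_i(x)\rg(x_i)$ be the projection of $\rg(x)$ onto the span of the $\rg(x_i)$. Define
\[
G(x)=\rg(x)-\sum_{i<j}w_i(x)\rg(x_i),\qquad r(x)=u(x)-\sum_{i<j}w_i(x)u(x_i),
\]
so that
\begin{equation}\label{eq:innov}
\rf_0(x)-\sum_{i<j}w_i(x)\rf_0(x_i)=G(x)+r(x)Z.
\end{equation}
Each $w_i(x)$ is a bounded linear functional of $\rg(x)$. Hence $G$ and $r$ are $C^1$, with
\[
G(a)=\partial_eG(a)=0,\qquad r(a)=0,\qquad\partial_er(a)=1.
\]
By the implicit function theorem, the zero set of $r$ near $a$ is a hypersurface. \textbf{Since $d\ge2$}, it contains points $y\ne a$ arbitrarily close to $a$. For these, $s=\|G(y)\|$ is positive and tends to zero as $y\to a$. Uniformly in $|p|\le2\epsilon$ we then have
\[
\|G(y+pse)-G(y)\|=o(s),\qquad r(y+pse)=ps+o(s).
\]
Fix $y$ close enough to $a$. By the intermediate value theorem there are points $x_\pm\in U$ of the form $y+pse$ with
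\[
\frac{r(x_\pm)}{\|G(x_\pm)\|}=\pm\epsilon,\qquad\Bigl\|\frac{G(x_\pm)}{\|G(x_\pm)\|}-\frac{G(y)}s\Bigr\|\le\delta.
\]
They are new points, because $G(x_\pm)\ne0$. Set $x_j=x_{\sigma_j}$, $\xi_j^\sigma=G(x_j)/\|G(x_j)\|$ and $\zeta_j^\sigma=G(y)/s$. Properties (i) and (iii) hold by construction, and (ii) follows from \eqref{eq:innov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bit}]
Let $q(\cdot\mid\xi,z)$ be a probability on $\{\pm1\}$ that is continuous in $(\xi,z)$ almost everywhere. Draw the signs successively, the $j$-th from $q(\cdot\mid\zeta_j^\sigma,Z)$. This is possible by Lemma \ref{lem:tree}\,(iii). Given $\rf$, the index $\sigma$ then has probability $\prod_jq(\sigma_j\mid\zeta_j^\sigma,Z)$. The law of $(\xi^\sigma,Z)$ does not depend on $\delta$, so
\begin{equation}\label{eq:ideal}
\sum_\sigma\Bigl\|\prod_jq(\sigma_j\mid\zeta_j^\sigma,Z)-\prod_jq(\sigma_j\mid\xi_j^\sigma,Z)\Bigr\|\to0\qquad(\delta\to0).
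\end{equation}

\ref{it:bias} Let $q$ select the sign of $\xi$, and put $\beta^\sigma=\E[F\xi^\sigma]$. The vector $Y^\sigma$ has covariance $I+\epsilon^2\sigma\sigma^T$, and $\E[FY^\sigma]=\beta^\sigma+\alpha\epsilon\sigma$. Therefore
\[
\mu_{A_\sigma}(x_*)=\mu_{A_0}(x_*)+\beta^\sigma\cdot Y^\sigma+(\alpha-\epsilon\,\beta^\sigma\cdot\sigma)\frac{\epsilon\,\sigma\cdot Y^\sigma}{1+n\epsilon^2}.
\]
This variable has norm at most $\|F\|$. By \eqref{eq:ideal} and Cauchy--Schwarz, we may compute the bias as if $\sigma$ were selected on the event $\{\sign\xi^\sigma=\sigma\}$, with an error that vanishes with $\delta$. This event has probability $2^{-n}$. Given it, $\mu_{A_0}(x_*)$ has mean zero and $Y^\sigma$ has mean $\sqrt{2/\pi}\,\sigma$.

By Lemma \ref{lem:tree}\,(iii), $\beta_j^\sigma$ is within $\delta\|F\|$ of a number that does not depend on $\sigma_j$. So the average of $\beta^\sigma\cdot\sigma$ over $\sigma$ tends to zero. The bias thus converges to
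\[
\alpha\sqrt{\frac2\pi}\,\frac{n\epsilon}{1+n\epsilon^2}.
\]
Take $\epsilon=n^{-1/2}$.

\ref{it:forge} Take $\epsilon^2=n^{-3/4}$. The posterior variance of $Z$ is $1/(1+n\epsilon^2)$, as claimed. Define $S'$ by the rule
\[
q(\pm1\mid\xi,Z)=\frac{\exp(\pm\theta\xi)}{2\cosh(\theta\xi)},\qquad\theta=-2\epsilon Z.
\]
Let $\gamma$ be the standard normal density. By \eqref{eq:ideal}, the law of $(\rf(A_0),Z,S',\xi^{S'})$ converges in total variation to a law $P$. Under $P$, given $(\rf(A_0),Z)$, the pairs $(\sigma_j,\xi_j)$ are independent with density $\gamma(\xi_j)q(\sigma_j\mid\xi_j,Z)$. Define $\tilde P$ in the same way with density $\frac12\gamma(\xi_j-\theta\sigma_j)$.

For one pair, the likelihood ratio of $\tilde P$ to $P$ is $\cosh(\theta\xi_j)\exp(-\theta^2/2)$. Given $Z$, its second moment under $P$ is $\cosh(\theta^2)\le\exp(\theta^4/2)$. By Jensen's inequality,
\[
\mathrm{KL}(\tilde P\,\|\,P)\le\tfrac n2\,\E[\theta^4]=24n\epsilon^4.
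\]
Pinsker's inequality bounds the total variation distance by $\sqrt{12}\,n^{-1/4}$.

Under $\tilde P$, the signs are uniform and independent of $(\rf(A_0),Z)$, and $Y=\xi+\epsilon\sigma Z$ equals $-\epsilon\sigma Z$ plus independent standard noise. So $(\rf(A_0),-Z,\sigma,Y)$ has the law of $(\rf(A_0),Z,S,Y^S)$. By Lemma \ref{lem:tree}\,(ii), $\rf(A_\sigma)$ is a fixed function of $(\rf(A_0),\sigma,Y^\sigma)$. Since $\sqrt{12}<4$, the claim follows for small $\delta$.

For the last assertion, let $k'$ be the conditional covariance given $\rf(A')$, and put $R(a)=k'(a,x_*)/\sqrt{k'(a,a)}$. Strict positive definiteness gives $R(a)<R(x_*)$ for $a\ne x_*$ near $x_*$. Hence $\partial_eR(a)>0$ for some such $a$ and some $e$. Differentiating $R$ shows that
\[
\sqrt{k'(a,a)}\,\partial_eR(a)=\operatorname{Cov}\bigl(F,\partial_e\rf(a)\mid\rf(A'),\rf(a)\bigr).
\]
Rescaling $e$ finishes the proof.
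\end{proof}

\subsubsection{Rough random functions}

Without a derivative, we use many selected difference quotients across a hyperplane.

\begin{lemma}[Mirror pairs]\label{lem:pairs}
Let $d\ge2$ and let $\rf$ be radial with $\psi(0+)=\infty$. Let $A_0$ be symmetric about $\Pi$, and let $Q\subseteq\Pi$ be a closed cube disjoint from $A_0$. Let $O_t(y)$ be the residual of $\rf^-(y+te)$ given $\rf(A_0)$. Assume that $t^{-1}\E[FO_t(y)]$ converges uniformly on $Q$ to a positive function as $t\downarrow0$.

Then for small $\ell$ there is a finitely-valued random design with bias at least
\[
cN\,\Sigma(\ell)^{-1/2}.
\]
It adds $2N\asymp\ell^{1-d}$ points to $A_0$, all at distance $o(1)$ from $Q$. For Mat\'ern covariances with $d+2\nu>3$, the bound improves by the factor $\sqrt{\log N}$ if $\nu<1$, and by $\sqrt N$ if $\nu=1$.
\end{lemma}

\begin{proof}
Place $N\asymp\ell^{1-d}$ cells of side $\ell$ in $Q$, on a grid of spacing $2\ell$. Cells with grid indices $i\ne j$ are at distance at least $\ell|i-j|$. Fix a small $\eta>0$. As $\Gamma$ is continuous with $\Gamma(0+)=\infty$ and $\Gamma(t)\le t^{-2}$, we can choose $t$ with $\Gamma(t)=\Sigma(\ell)/\eta$. Then $t\to0$ as $\ell\to0$.

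The projection of $\rf^-(y+te)$ onto $\rf(A_0)$ has norm $O(t)$. So \eqref{eq:odd} gives $\|O_t(y)\|^2\sim\frac12t^2\Gamma(t)$. The normalized variables $z(y)=O_t(y)/\|O_t(y)\|$ therefore satisfy
\begin{equation}\label{eq:corr}
b(y):=\E[Fz(y)]\asymp\Gamma(t)^{-1/2},\qquad|\E[z(y)z(y')]|\le\frac{C\psi(|y-y'|^2)}{\Gamma(t)},
\end{equation}
with constants independent of $\eta$.

Suppose every cell contains $M\ge2$ candidates with pairwise correlations at most $\frac12$. In cell $i$, let $y_i$ be the candidate maximizing $b(y)z(y)$, and put $W_i=\Gamma(t)^{1/2}\,\E[b(y_i)z(y_i)]$. By \ref{G2}, $W_i\ge c\sqrt{\log M}$. By symmetry of the Gaussian law, the maximum of $|z|$ over the candidates has mean at most $C(1+W_i)\le CW_i$.

Add the points $y_i\pm te$ to $A_0$. The design is symmetric, so the prediction splits into an even and an odd part. The even part has mean zero, since the selection depends only on $\rf^-$. The odd part is a fixed centered variable plus $\sum_iw_iz(y_i)$. Here $w=R^{-1}(b(y_i))_i$, and $R$ is the correlation function of $z$ evaluated at the selected sites.

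By \eqref{eq:corr}, the absolute row sums of $R-I$ are at most $C\eta$. Hence $|w_i-b(y_i)|\le C\eta\,\Gamma(t)^{-1/2}$. For small $\eta$, which we now fix, the bias is at least
\[
(1-C\eta)\,\Gamma(t)^{-1/2}\sum_iW_i\ge cN\,\Sigma(\ell)^{-1/2}\sqrt{\log M}.
\]

Two corners of a cell have correlation at most $C\eta$, so $M=2$ is always admissible. Now let $\rf$ be Mat\'ern with $d+2\nu>3$. If $\nu<1$, then $t\asymp N^{-1/(2-2\nu)}$, and so $\ell/t\ge N^c$. By \eqref{eq:corr}, candidates at spacing $Ct$ are admissible, which gives $\log M\ge c\log N$. If $\nu=1$, then $\log(1/t)\asymp N$. Candidates at spacing $t^c$ are admissible for small $c$, which gives $\log M\ge cN$.
\end{proof}

\subsubsection{Proof of the main result (Theorem \ref{thm:main})}

\begin{proof}
We first show that the bias is unbounded over designs that contain $A_0$ and avoid $x_*$. For differentiable $\rf$ this is Theorem \ref{thm:bit}. Otherwise $\rf$ is radial with $\psi(0+)=\infty$, and we verify the hypothesis of Lemma \ref{lem:pairs}.

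Choose a unit vector $e$ such that $A_0$ is disjoint from its reflection in $x_*+e^\perp$. Almost every $e$ has this property. Let $\Pi=y_0+e^\perp$ with $y_0=x_*-\delta e$, and use the symmetric design $A_0\cup\bar A_0$. As $\delta\downarrow0$, the covariance matrix of $\rf^-(A_0)$ converges to an invertible matrix. The covariances of $\rf^-(A_0)$ with $F$ and with $\rf^-(y_0+te)$ are $O(\delta)$ and $O(t)$, respectively. So by \eqref{eq:odd},
\[
\lim_{t\downarrow0}t^{-1}\E[FO_t(y_0)]=2\delta\,\psi(\delta^2)-O(\delta).
\]
This is positive for a small fixed $\delta$. Since $k$ is smooth off the diagonal, the hypothesis of Lemma \ref{lem:pairs} holds on a small cube around $y_0$.

It remains to check that $\Sigma(\ell)=o(N^2)$. Convexity of $\phi$ gives $v\psi(v)\le1-\phi(v)$, and hence
\[
\Sigma(\ell)\le\ell^{-2}\sum_{i\in\mathbb Z^{d-1},\ 0<|i|\le C/\ell}\frac{1-\phi(\ell^2|i|^2)}{|i|^2}.
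\]
For $d=2$ this is $o(\ell^{-2})$ by dominated convergence. For $d\ge3$ it is $O(N\log N)$.

Now let $\mathcal A_n$ be the set of designs that add exactly $n$ points of $\X\setminus\{x_*\}$ to $A_0$. We have shown that $\E\sup_{A\in\mathcal A_n}\mu_A(x_*)\to\infty$ along a subsequence. Fix $R>0$. By \ref{G4} and symmetry, $\mu_A(x_*)$ takes values above $R$ and below $-R$ on $\mathcal A_n$ with probability tending to one. As $d\ge2$, the set $\mathcal A_n$ is path connected, so the values then cover $[-R,R]$. Intersect over $R\in\mathbb N$.
\end{proof}

\subsubsection{Standard priors}

For a bounded set $U$, let $\chi_n$ be the pathwise supremum of $\sum_iw_i\rf(x_i)$ over all combinations of at most $n$ points in $U$ that have variance at most one. Let $\chi_{n,q}$ be the same supremum over points with mutual distances at least $q$.

\begin{lemma}[Complexity of designs]\label{lem:chi}
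Let $d\ge1$. For the squared exponential, $\E\chi_n\le C\sqrt{n\log(2n)}$. For Mat\'ern covariances and $q\le1$, $\E\chi_{n,q}\le C\sqrt{n\log(2n/q)}$.
\end{lemma}

\begin{proof}
In the Mat\'ern case, testing against a bump of width $q$ gives $|w_i|\le Cq^{-\nu}$ by \eqref{eq:bump}. Since $\rf$ is H\"older continuous in $L^2$, discretizing weights and points gives $\varepsilon$-nets of size $(Cn/(q\varepsilon))^{Cn}$. Apply \ref{G3}.

For the squared exponential, write
\[
\rf(x)=\exp(-|x|^2/2)\sum_\beta g_\beta\frac{x^\beta}{\sqrt{\beta!}}
\]
with independent standard normal $g_\beta$. After absorbing the exponential into the weights, a combination of variance at most one is $\sum_\beta v_\beta g_\beta$, where $v_\beta=\sum_iw_ix_i^\beta/\sqrt{\beta!}$ and $|v|\le1$.

Let $U\subseteq[-R,R]^d$. By Newton's formula, $t^b$ agrees at any $n$ nodes in $[-R,R]$ with a polynomial of degree less than $n$ whose absolute coefficients sum to at most
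\[
\sum_i\binom biR^{b-i}(1+R)^i=(1+2R)^b.
\]
Applying this in every coordinate and using $|v|\le1$ gives
\[
|v_\beta|\le(1+2R)^{|\beta|}(n!)^{d/2}/\sqrt{\beta!}.
\]
For $D=Cn$ with $C$ large, these bounds sum to at most one over $|\beta|\ge D$. So we may truncate $v$ to $|\beta|<D$. The truncated vector is a polynomial of degree $D$ in the $p=n(d+1)$ weights and coordinates.

Take $L$ truncated vectors at mutual distance at least $\varepsilon$, where $\varepsilon\le1$. For a standard Gaussian pair $(\gamma,\gamma_0)$, the sign of $\gamma\cdot v+\gamma_0$ separates two given vectors with probability at least $c\varepsilon$. Hence some $M=p+\lceil C\varepsilon^{-1}\log L\rceil$ such tests separate all pairs. By Warren's theorem \cite{warren}, $M\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(4\mathrm eDM/p)^p$ strict sign patterns. Thus
\[
L^{1/p}\le CD\varepsilon^{-1}(1+\log L^{1/p}),
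\]
which implies $\log L\le Cp\log(2D/\varepsilon)$. Apply \ref{G3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Let $a$ be the center of $U$, and let $\Pi$ be the hyperplane through $a$ orthogonal to $x_*-a$. If $\rf$ is differentiable, choose a positive multiple $e$ of $x_*-a$ such that $Z=\partial_e\rf(a)$ has variance one. By reflection symmetry, $Z$ is independent of the values on $\Pi$. Since $\psi>0$, we have $\alpha=\E[ZF]>0$.

\ref{it:smooth} Let $j=\lceil\nu\rceil$ and let $\tau\perp e$ be a unit vector. The span $V_h$ of $\rf(a+ih\tau)$, $0\le i<j$, is generated by the difference quotients of order less than $j$. As $j-1<\nu$, they converge to linearly independent derivatives as $h\downarrow0$. So the projections onto $V_h$ converge in operator norm to a finite rank projection $P$.

Let $\Delta_h$ be the $j$-th difference at $a$ with step $h\tau$. As $j\ge\nu$, Fatou's lemma in the spectral representation gives $\|\Delta_h\|/h^j\to\infty$. On the other hand, $\E[G\Delta_h]=O(h^j)$ for the dense set of variables $G$ with compactly supported spectrum. So $\Delta_h/\|\Delta_h\|$ tends weakly to zero, and its projection onto $V_h$ tends to zero in norm.

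The variables $\Delta_h$ and $\rf(a+jh\tau)$ have the same residual given $V_h$. Write it as $s_h\xi_h$ with $\|\xi_h\|=1$. Then $s_h\to0$, and $\xi_h$ tends weakly to zero. Consider the design
\[
A_h=\{a,\ a+h\tau,\ \dots,\ a+(j-1)h\tau,\ a+jh\tau+s_he\}.
\]
The residual of its last value is $s_h(\xi_h+Z+o(1))$. Therefore, in $L^2$,
\[
\mu_{A_h}(x_*)=PF+\tfrac\alpha2(Z+\xi_h)+o(1).
\]
Infinitely many of these variables are at mutual distance at least $\alpha/2$. By \ref{G2} and \ref{G4}, they are almost surely unbounded in both directions. The designs with $j+1$ points in $U$ form a connected set, so every value is attained.

Conversely, the paths are $C^{j-1}$ on $\overline U$ with integrable norm. For points $x_0,\dots,x_p\in U$ with $p<j$, the Kergin polynomial \cite{mm}
\[
\sum_{i=0}^p\int_{\lambda_l\ge0,\ \sum_{l\le i}\lambda_l=1}D^i\rf\Bigl(\sum_{l\le i}\lambda_lx_l\Bigr)[x-x_0,\dots,x-x_{i-1}]\,d\lambda_1\cdots d\lambda_i
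\]
interpolates $\rf$. Multiplied by a fixed cutoff, it has $H$-norm at most $C\|\rf\|_{C^{j-1}(\overline U)}$. As $\mu_A$ is the interpolant of least norm, $B_j<\infty$.

\ref{it:one} and the lower bounds in \ref{it:rough} follow from \eqref{eq:Sigma} and Lemma \ref{lem:pairs}, with $A_0=\emptyset$ and $Q\subseteq\Pi\cap U$. Its hypothesis holds by \eqref{eq:odd}.

For the upper bound in \ref{it:rough}, order a design so that each $x_i$ maximizes the distance $\delta_i$ to its predecessors, with $\delta_1=\infty$. Then $\delta_i$ is nonincreasing, and the first $i$ points are $\delta_i$-separated. Write $\mu_A(x_*)=\sum_i\beta_i\xi_i$, where $\xi_i$ is the normalized residual of $\rf(x_i)$ given its predecessors. Before normalization, this residual has norm at least $c\delta_i^\nu$ when $\delta_i\le1$, by \eqref{eq:bump}. So Lemma \ref{lem:holder} gives $|\beta_i|\le C\delta_i^\kappa$. For every integer $L\ge0$ it follows that
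\[
\mu_A(x_*)\le\chi_{n,2^{-L}}+Cn\sum_{l\ge L}2^{-\kappa l}\chi_{n,2^{-l-1}}.
\]
Take $L=\lceil C\log n\rceil$ and apply Lemma \ref{lem:chi}.

\ref{it:se} Combine Theorem \ref{thm:bit}\,\ref{it:bias} for $A_0=\{a\}$ with $B_n\le\E\chi_n$.
\end{proof}

\subsection{The interval}

\begin{proof}[Proof of Theorem \ref{thm:line}]
\textbf{Squared exponential.} Let $|A|=n$. The error formula for polynomial interpolation gives
\[
s_A(x)\le\frac{|I|^n}{n!}\|\rf^{(n)}(0)\|\le\frac{C^n}{\sqrt{n!}}.
\]
Hence $\log(2+1/s_A(x))\ge c(n+1)\log(2n+2)$. Also $|\rf(x)-\mu_A(x)|\le s_A(x)\chi_{n+1}$. By Lemma \ref{lem:chi} and \ref{G4}, the variable $\sup_n\chi_n/\sqrt{n\log(2n)}$ is integrable.

\textbf{Mat\'ern.} Let $m=\nu+\frac12\in\mathbb N$. Kriging commutes with multiplication by a positive function, so it suffices to treat $\rg(t)=\exp(t)\rf(t)$. Its reproducing kernel Hilbert space consists of the $h$ with $\exp(-t)h\in H^m(\R)$. Since $|1+i\omega|^{2m}=(1+\omega^2)^m$, the inner product is
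\[
\langle h_1,h_2\rangle=c\int\exp(-2t)\,h_1^{(m)}h_2^{(m)}\,dt.
\]
The derivative $\rg^{(m-1)}$ is a smoothly time-changed Brownian motion. So there is an integrable $\Lambda$ with $\|\rg\|_{C^{m-1}(I)}\le\Lambda$ such that the oscillation of $\rg^{(m-1)}$ on every interval $J\subseteq I$ is at most
\[
\omega(J)=\Lambda\sqrt{|J|\log(2+1/|J|)}.
\]

Let $u$ represent the functional that sends $h$ to its kriging error at $x$, and let $s$ be the kriging standard deviation of $\rg(x)$. Then $u$ vanishes on $A$ and $\langle u,u\rangle=u(x)=s^2$. Moreover, $\langle u,h\rangle=0$ whenever $h$ vanishes on $A\cup\{x\}$. Write
\[
\mathcal E(J)=c\int_J\exp(-2t)\,|u^{(m)}|^2\,dt.
\]
Order $A\cup\{x\}$ as $t_1<\dots<t_N$ with $x=t_{l_*}$, and put $J_l=[t_l,t_{l+m}]$ for $1\le l\le N-m$.

\emph{Step 1: A smooth interpolant.} Let $p_l$ be the polynomial of degree less than $m$ that interpolates $\rg$ at $t_l,\dots,t_{l+m-1}$. If $N<m$, let $p_1$ be the interpolating polynomial of least degree for all points. Let $\varphi_l$ be a fixed smooth step from $0$ to $1$, rescaled to $J_l$. Let $\varphi_0$ be such a step on the unit interval to the left of $I$. Define
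\[
h=\varphi_0p_1+\sum_{l=1}^{N-m}\varphi_l\,(p_{l+1}-p_l).
\]
By the mean value theorem for divided differences,
\[
p_{l+1}-p_l=b_l\prod_{l<i<l+m}(t-t_i),\qquad|b_l|\le\omega(J_l).
\]
So the sum telescopes at every node, and $h(t_i)=\rg(t_i)$. The function $h$ lies in the Hilbert space. The $m$-th derivative of its $l$-th summand is supported in $J_l$ and bounded by $C\omega(J_l)/|J_l|$. The kriging error of $\rg$ at $x$ is therefore at most
\begin{equation}\label{eq:line}
|\langle u,h\rangle|\le C\Lambda\Bigl(s+\sum_l\sqrt{\mathcal E(J_l)\log(2+1/|J_l|)}\Bigr).
\end{equation}

\emph{Step 2: Decay in the index.} If $u$ has $m$ zeros in an interval $J$, then Rolle's theorem gives
\begin{equation}\label{eq:rolle}
\sup_J|u^{(i)}|\le|J|^{m-i-1/2}\|u^{(m)}\|_{L^2(J)},\qquad i<m.
\end{equation}
For $l>l_*$ we have $\langle u,\varphi_lu\rangle=0$. Leibniz' rule and \eqref{eq:rolle} turn this into $\mathcal E([t_{l+m},\infty))\le C\mathcal E(J_l)$. So the energy to the right shrinks by a fixed factor every $m$ nodes. The same holds to the left. For some $\theta<1$ we obtain
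\begin{equation}\label{eq:index}
\mathcal E(J_l)\le Cs^2\theta^{|l-l_*|}.
\end{equation}

\emph{Step 3: Decay in the length.} We claim that $\mathcal E(J_l)\le C|J_l|^\kappa$ for some $\kappa>0$. The interval $J_l$ contains at least $m$ zeros of $u$. If $x$ is within $|J_l|^{1/2}$ of $J_l$, then \eqref{eq:rolle} gives $s^2=u(x)\le C|J_l|^{1/4}s$. The claim follows from $\mathcal E(J_l)\le s^2$.

Otherwise $J_l$ can be doubled concentrically $\frac12\log_2(1/|J_l|)-O(1)$ times without reaching $x$. Let $J\subseteq J'$ be one such doubling, and let $\varphi$ be a rescaled cutoff that equals one on $J$ and is supported in $J'$. From $\langle u,\varphi u\rangle=0$ and \eqref{eq:rolle} on $J'$ we get
\[
\mathcal E(J)^2\le C\bigl(\mathcal E(J')-\mathcal E(J)\bigr)\mathcal E(J').
\]
Thus $\mathcal E(J)\le\theta'\mathcal E(J')$ for a fixed $\theta'<1$. Iterating proves the claim.

By Step 3, we may replace $|J_l|$ by $\mathcal E(J_l)$ in \eqref{eq:line} at the cost of a constant. The function $y\log(2+1/y)$ is increasing, so \eqref{eq:index} bounds the sum by $Cs\sqrt{\log(2+1/s)}$.

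For both priors, the final assertions follow because $s_A\le1$, and because $s_A\to0$ uniformly on $I$ along every dense sequence.
\end{proof}

\appendix

\section{Gaussian facts}\label{app:gauss}

Let $(G_i)$ be a countable centered Gaussian family with standard deviations at most $s$. The following results are standard \cite{lt}.
\begin{enumerate}[label={(G\arabic*)}]
\item\label{G1} If the family has $M$ members, then $\E\max_iG_i\le s\sqrt{2\log M}$.
\item\label{G2} (Sudakov) If $M$ members are at mutual $L^2$ distance at least $\varepsilon$, then $\E\sup_iG_i\ge c\varepsilon\sqrt{\log M}$.
\item\label{G3} (Dudley) If $N(\varepsilon)$ is the covering number in $L^2$, then $\E\sup_iG_i\le C\int_0^{2s}\sqrt{\log N(\varepsilon)}\,d\varepsilon$.
\item\label{G4} (Concentration) If $\E\sup_iG_i<\infty$, the supremum deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2s^2))$. Otherwise it is almost surely infinite.
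\end{enumerate}

\begin{remark}[Radial covariances]
The function $\psi=-\phi'$ is positive, decreasing and smooth on $(0,\infty)$. If $\psi(0+)<\infty$, the spectral measure has a second moment and $\rf$ is differentiable. For Mat\'ern covariances, $\psi(t^2)$ is proportional to $t^{\nu-1}K_{\nu-1}(t)$, with the modified Bessel function $K_{\nu-1}$ \cite{stein99}. So for bounded $t>0$,
\begin{equation}\label{eq:psi}
\psi(t^2)\asymp\begin{cases}
t^{2\nu-2}&\nu<1,\\
\log(2+1/t)&\nu=1,\\
1&\nu>1.
\end{cases}
\end{equation}
\end{remark}

\begin{remark}[Bump functions]
The Mat\'ern reproducing kernel Hilbert space is $H=H^m(\R^d)$ with $m=\nu+d/2$. Its inner product is proportional to $\int h_1(1-\Delta)^mh_2$, and
\[
\Bigl|\sum_iw_ih(x_i)\Bigr|\le\Bigl\|\sum_iw_i\rf(x_i)\Bigr\|\,\|h\|_H.
\]
Let $\varphi$ be smooth, equal to one near zero and supported in the ball of radius $\frac12$. For $q$-separated points and $q\le1$,
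\begin{equation}\label{eq:bump}
\Bigl\|\sum_iw_i\,\varphi\bigl((\cdot-x_i)/q\bigr)\Bigr\|_H\le Cq^{-\nu}|w|.
\end{equation}
For Sobolev norms of integer order, the corresponding bound follows by scaling, since the supports are disjoint. Interpolation gives order $m$.
\end{remark}

\section{Analytic foundation}\label{app:sob}

For $\nu<1$, functions in $H$ are H\"older continuous of order $\nu$. Near the design, conditional covariances gain a little more regularity, uniformly over all designs.

\begin{lemma}[Uniform gain of regularity]\label{lem:holder}
Let $\rf$ be Mat\'ern with $\nu<1$, and let $U$ be a ball with $x_*\notin\overline U$. There are $\kappa,C>0$ such that for all nonempty designs $A\subseteq U$ and all $y\in U$,
\[
\bigl|\operatorname{Cov}\bigl(\rf(x_*),\rf(y)\mid\rf(A)\bigr)\bigr|\le C\operatorname{dist}(y,A)^{\nu+\kappa}.
\]
\end{lemma}

\begin{proof}
Move the point of $A$ nearest to $y$ to the origin, and fix $r>0$ with $4r<\operatorname{dist}(x_*,U)$. Take a smooth dyadic partition of unity $(\varphi_j)_{j\ge0}$ on $\R^d\setminus\{0\}$. Here $\varphi_0$ is supported in $|x|\ge r$, and $\varphi_j$ in $r2^{-j}\le|x|\le r2^{2-j}$ for $j\ge1$.

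\emph{Step 1: Localization.} We show that
\begin{equation}\label{eq:loc}
\sum_j\|\varphi_jh\|_H^2\le C\|h\|_H^2\qquad\text{if }h(0)=0.
\end{equation}
The term $j=0$ is immediate. Let $h=\sum_{l\ge0}h_l$ be a Littlewood--Paley decomposition. For $j\ge1$ write
\[
\varphi_jh=\varphi_jh_{>j}+\sum_{l\le j}\varphi_j\,(h_l-h_l(0))-\sum_{l>j}\varphi_j\,h_l(0).
\]
Bernstein's inequality gives $\|D^ih_l\|_\infty\le C2^{l(i-\nu)}\|h_l\|_H$. By scaling, the two sums therefore have $H$-norm at most
\[
C\sum_{l\le j}2^{-(j-l)(1-\nu)}\|h_l\|_H+C\sum_{l>j}2^{-(l-j)\nu}\|h_l\|_H.
\]
As $0<\nu<1$, the squares of these bounds sum over $j$ to at most $C\|h\|_H^2$.

The map $h\mapsto(\varphi_jh_{>j})_j$ is bounded from $H^p$ to $\ell^2(H^p)$ for every integer $p\ge0$. To see this, apply Leibniz' rule. Terms without a derivative on $\varphi_j$ are controlled by the bounded overlap of the supports and the maximal inequality. The others are controlled by $\sum_j4^{j(p-i)}\|h_{>j}\|_{H^i}^2\le C\|h\|_{H^p}^2$ for $i<p$. Interpolation gives the bound for order $m$, which proves \eqref{eq:loc}.

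\emph{Step 2: Almost orthogonality.} Let $u$ be the conditional covariance in the statement, as a function of its second location. Then $\|u\|_H\le1$, $u$ vanishes on $A$, and $u$ is orthogonal to every function in $H$ that vanishes on $A\cup\{x_*\}$. Put $u_j=\varphi_ju$ and $E_j=\|u_j\|_H^2$.

H\"older continuity gives $\|u_j\|_\infty\le C2^{-j\nu}\sqrt{E_j}$. Off the origin, the convolution kernel of $(1-\Delta)^m$ is bounded by $C|x|^{-d-2m}$ \cite[Ch.~VI]{estein}. For $j\ge i+3$, the supports of $u_i$ and $u_j$ are at distance at least $c2^{-i}$. Hence
\[
|\langle u_i,u_j\rangle_H|\le C2^{2mi}\|u_i\|_\infty\|u_j\|_{L^1}\le C2^{-(j-i)(\nu+d)}\sqrt{E_iE_j}.
\]
So $|\langle u_i,u_j\rangle_H|\le C2^{-|i-j|}\sqrt{E_iE_j}$ for all $i,j$. In particular, $\sum_ju_j$ converges to $u$ in $H$.

\emph{Step 3: Hole filling.} For $J\ge1$, the function $u_{\ge J}=\sum_{j\ge J}u_j$ vanishes on $A\cup\{x_*\}$. Therefore
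\[
\|u_{\ge J}\|_H^2=-\langle u_{<J},u_{\ge J}\rangle_H\le C\sum_j2^{-|j-J|}E_j.
\]
We have $\varphi_ju_{\ge J}=u_j$ for $j>J$, so \eqref{eq:loc} applied to $u_{\ge J}$ yields
\[
\sum_{j\ge J}E_j\le C\sum_j2^{-|j-J|}E_j.
\]
Multiply by $\lambda^J$ with $1<\lambda\le\frac32$ and sum over $1\le J\le L$. This gives
\[
\sum_j\frac{\lambda^{j\wedge L}-1}{\lambda-1}E_j\le C\sum_j\lambda^{j\wedge L}E_j,
\]
with $C$ independent of $\lambda$ and $L$. Choose $\lambda$ with $C(\lambda-1)\le\frac12$ and let $L\to\infty$. Then $\sum_j\lambda^jE_j\le2\sum_jE_j\le C$. Consequently
\[
|u(y)|\le\sum_{j:\,\varphi_j(y)\ne0}C2^{-j\nu}\lambda^{-j/2}\le C|y|^{\nu+\kappa},\qquad\kappa=\tfrac12\log_2\lambda.\qedhere
\]
\end{proof}

\end{document}
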